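\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\iT}{^{-\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Existence and Uniqueness Proof for \\
Optimal Covariance Steering of Totally Controllable \\
Linear Systems With Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Liu and Tsiotras.
For a totally controllable continuous-time linear system with continuous coefficients and additive martingale noise, exactly one control of least energy joins two given positive definite state covariances.
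This control comes from the unique symmetric solution of a coupled pair of Riccati and Lyapunov equations.
We first write down a scalar function on the positive definite cone whose gradient is the error in the terminal covariance.
We then show, by one inequality, that this function has a minimum, which gives existence.
Uniqueness follows from completing the square.
\end{abstract}

\section{Introduction}

A controller acting on a noisy system must often deliver a prescribed spread of the state as well as a prescribed mean.
Covariance control treats this requirement explicitly.
It began with steady-state covariances \cite{hotz}.
Over a finite horizon, Chen, Georgiou, and Pavon found the minimum-energy control in closed form when noise and control share a channel \cite{cgp1}.
For distinct channels, they showed that it suffices to solve a Riccati and a Lyapunov ordinary differential equation (ODE) with split boundary conditions \cite{cgp2}.

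The unique solvability of these coupled ODEs is the main theorem of Liu and Tsiotras \cite[Theorem~2]{lt}.
Their proof determines all Riccati solutions that exist on the whole horizon, and forms the map from the initial Riccati value to the terminal covariance.
It then computes the Jacobian of this map, shows that the Jacobian is nonsingular, argues that the map is proper, and applies Hadamard's global inverse function theorem.
The extension to multiplicative noise \cite{ltmult} also proceeds by showing that such a map is a homeomorphism, and recent work on free final time relies on that result \cite{selim}.
The same ODEs are used in \cite{ltreach} to characterize covariance controllability, under a weaker hypothesis than the one considered here.

\textit{Contributions:}
We prove the theorem of \cite{lt} in full by minimizing one scalar function.
The classification of Riccati solutions, the Jacobian, and the global inversion theorem are all dispensed with.
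In their place, we use the fact that a continuous function attains its minimum on a compact set.
The contribution is the proof, whose key step is the estimate in Lemma~\ref{lem:min}.

Several ingredients are borrowed.
The completion of squares is that of \cite{cgp1,cgp2}.
The linear-fractional solution of the Riccati equation is classical \cite{reid} and is used in \cite{lt} too.
Our function is, up to sign, a Lagrange dual function, and the role of the multiplier as a terminal weight is explained, in discrete time, in \cite{gt}.
Without noise, the function reduces to the one in a known variational formula for the Bures--Wasserstein distance \cite[Theorem~2]{bjl}.
A different covariance equation is solved by minimizing a coercive function in \cite{hpt}.
Finally, a short terminal interval on which the accumulated noise stays below the target covariance is used in \cite{addendum} to construct a feasible control.

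Section~\ref{sec:prob} states the problem, and Section~\ref{sec:noise} records the one fact needed about the noise.
The theorem is stated and proved in Section~\ref{sec:opt}.
A routine moment computation is carried out in the Appendix.

\section{Problem Formulation} \label{sec:prob}

On the interval $[0,1]$, let the state $x(t) \in \R^{n}$ and the control $u(t) \in \R^{p}$ obey
\begin{align}
&\dd x(t) = A(t)x(t)\,\dd t + B(t)u(t)\,\dd t + C(t)\,\dd m(t), \label{sde} \\
&\E[x(0)] = 0, \quad \E\big[x(0)x\T(0)\big] = \Sigma_{0} \succ 0. \label{init}
\end{align}
Here $m(t) \in \R^{q}$ is a right-continuous, square-integrable martingale, independent of $x(0)$, and $\dd\E[m(t)m\T(t)]/\dd t = D(t) \succeq 0$.
The target and the cost are
\begin{align}
&\E[x(1)] = 0, \quad \E\big[x(1)x\T(1)\big] = \Sigma_{1} \succ 0, \label{target} \\
&J(u) \triangleq \E\int_{0}^{1} |u|_{R}^{2}\,\dd t, \quad |u|_{R}^{2} \triangleq u\T R u, \label{cost}
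\end{align}
where $R(t) \succ 0$.
The matrices $A$, $B$, $C$, $D$, and $R$ are continuous in $t$.

We call $u$ \emph{admissible} if $u(t)$ is a measurable function of $t$ and of the states up to time $t$, \eqref{sde} has a strong solution, $J(u) < \infty$, and \eqref{target} holds.
Controls that agree almost surely for almost every $t$ are identified.
An \emph{optimal} control minimizes $J$ among the admissible controls, whose existence is not assumed.

Write $\Phi_{A}(t,s)$ for the state transition matrix of $A$, and set
\begin{equation*}
N(t_{1},t_{0}) \triangleq \int_{t_{0}}^{t_{1}} \Phi_{A}(t_{0},s) B(s) B\T(s) \Phi_{A}(t_{0},s)\T \,\dd s.
\end{equation*}
The hypothesis of \cite{lt} is that $(A,B)$ is \emph{totally controllable}, that is, $N(t_{1},t_{0}) \succ 0$ whenever $0 \leq t_{0} < t_{1} \leq 1$.
We use only the case $t_{1} = 1$:
\begin{equation} \label{ctrb}
N(1,t) \succ 0, \quad t \in [0,1).
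\end{equation}

\section{Martingale Noise Model} \label{sec:noise}

Let $\mathcal{F}_{t}$ be the augmented filtration generated by $x(0)$ and $m$.
By independence, $m$ is an $\mathcal{F}_{t}$-martingale.
Strong solutions, and hence admissible controls, are adapted to $\mathcal{F}_{t}$.
Whether or not it has jumps, the noise enters our argument only through
\begin{equation*}
W(t) \triangleq C(t)D(t)C\T(t) \succeq 0
\end{equation*}
and the following standard identity.

\begin{lemma} \label{lem:moment}
Let $u$ be measurable and adapted, with $J(u) < \infty$.
Then, $S(t) \triangleq \E[x(t)x\T(t)]$ is absolutely continuous and, for almost every $t$,
\begin{equation} \label{moment}
\dot{S} = AS + SA\T + \E\big[Bux\T + xu\T B\T\big] + W.
\end{equation}
\end{lemma}

The proof is in the Appendix.

\section{Optimal Control of the State Covariance} \label{sec:opt}

The coupled ODEs are
\begin{align}
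&\dot{\Pi} = -A\T\Pi - \Pi A + \Pi BR^{-1}B\T\Pi, \label{ric} \\
&\dot{\Sigma} = A_{\Pi}\Sigma + \Sigma A_{\Pi}\T + W, \label{lyap} \\
&\Sigma(0) = \Sigma_{0}, \qquad \Sigma(1) = \Sigma_{1}, \label{bc}
\end{align}
where $A_{\Pi} \triangleq A - BR^{-1}B\T\Pi$.
As in \cite{lt}, a solution is a pair of \emph{symmetric} matrix functions on $[0,1]$.
If $\Psi(t,s)$ is the state transition matrix of $A_{\Pi}$, then \eqref{lyap} with $\Sigma(0) = \Sigma_{0}$ gives
\begin{multline} \label{voc}
\Sigma(t) = \Psi(t,0)\Sigma_{0}\Psi(t,0)\T \\
+ \int_{0}^{t} \Psi(t,s)W(s)\Psi(t,s)\T\,\dd s \succ 0.
\end{multline}

We begin by completing the square, keeping track of the constant term
\begin{equation} \label{L}
L(\Pi) \triangleq \tr\bigg(\Sigma_{1}\Pi(1) - \Sigma_{0}\Pi(0) - \int_{0}^{1} W\Pi\,\dd t\bigg).
\end{equation}

\begin{lemma} \label{lem:square}
If $(\Pi,\Sigma)$ solves \eqref{ric}--\eqref{bc}, then
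\begin{equation} \label{opt}
u^{*}(t) = -R^{-1}(t)B\T(t)\Pi(t)x(t)
\end{equation}
is optimal, and no other control is.
\end{lemma}

\begin{proof}
The linear equation $\dd x = A_{\Pi}x\,\dd t + C\,\dd m$ has the unique strong solution
\begin{equation*}
x^{*}(t) = \Psi(t,0)\bigg(x(0) + \int_{0}^{t} \Psi(0,s)C(s)\,\dd m(s)\bigg).
\end{equation*}
Its mean is zero and, by the It\^{o} isometry, its covariance is \eqref{voc}.
Thus, $u^{*}$ is admissible.
For any admissible $u$, \eqref{moment} and \eqref{ric} give
\begin{equation*}
\frac{\dd}{\dd t}\tr(\Pi S) = \E\big|u + R^{-1}B\T\Pi x\big|_{R}^{2} - \E|u|_{R}^{2} + \tr(W\Pi).
\end{equation*}
Integrating, with $S(0) = \Sigma_{0}$ and $S(1) = \Sigma_{1}$, we get
\begin{equation*}
J(u) = -L(\Pi) + \E\int_{0}^{1} \big|u + R^{-1}B\T\Pi x\big|_{R}^{2}\,\dd t.
\end{equation*}
Hence, $J(u) \geq -L(\Pi) = J(u^{*})$.
Equality forces $u = -R^{-1}B\T\Pi x$ almost everywhere, so that $x = x^{*}$ and $u = u^{*}$.
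\end{proof}

The main result is the following.

\begin{theorem}[Liu and Tsiotras \cite{lt}] \label{thm:main}
In the setting of Section~\ref{sec:prob}, let $(A,B)$ be totally controllable on $[0,1]$, or merely satisfy \eqref{ctrb}.
Then, for all $\Sigma_{0}, \Sigma_{1} \succ 0$, the system \eqref{ric}--\eqref{bc} has exactly one symmetric solution, and \eqref{opt} is the unique optimal control.
\end{theorem}

We first normalize the problem.
Choose $\rho > 0$ with $R^{-1}(t) \succeq \rho I$ on $[0,1]$, and let $T(t) \triangleq M^{-\frac{1}{2}}\Phi_{A}(0,t)$, where
\begin{equation*}
M \triangleq \int_{0}^{1} \Phi_{A}(0,s)BR^{-1}B\T\Phi_{A}(0,s)\T\,\dd s \succeq \rho N(1,0) \succ 0.
\end{equation*}
Since $\dot{T} = -TA$, the state $Tx$ and the control $R^{\frac{1}{2}}u$ satisfy a problem of the same form, with $(A,B,C,R)$ replaced by $(0, TBR^{-\frac{1}{2}}, TC, I)$.
The solutions of the two versions of \eqref{ric}--\eqref{bc} correspond under $(\Pi,\Sigma) \mapsto (T\iT\Pi T^{-1}, T\Sigma T\T)$.
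The new Gramian over $[t,1]$ equals $I$ at $t = 0$, and it is at least $\rho\, T(t)N(1,t)T\T(t)$.
We may therefore assume from now on that $A = 0$, that $R = I$, and that
\begin{equation*}
G(t) \triangleq \int_{t}^{1} B(s)B\T(s)\,\dd s
\end{equation*}
satisfies
\begin{equation} \label{G}
G(0) = I, \qquad 0 \prec G(t) \preceq I, \quad t \in [0,1).
\end{equation}
Equation \eqref{ric} now reads $\dot{\Pi} = \Pi BB\T\Pi$.
The plan is to minimize $L$ over a family of its solutions.

\subsection{A Family of Solutions to the Riccati Equation}

For a symmetric matrix $Z \succ 0$, define
\begin{equation} \label{family}
X(t) \triangleq I + G(t)(Z - I), \quad \Pi_{Z}(t) \triangleq (Z - I)X(t)^{-1}.
\end{equation}

\begin{lemma} \label{lem:ric}
The matrix $X(t)$ is invertible on $[0,1]$, and $\Pi_{Z}$ is a symmetric solution of \eqref{ric} with $\Psi(1,t) = X(t)^{-1}$.
Moreover,
\begin{equation} \label{bounds}
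\Pi_{Z}(t) \preceq G(t)^{-1}, \qquad \Pi_{Z}(t) \preceq Z, \qquad t \in [0,1).
\end{equation}
\end{lemma}

\begin{proof}
At $t = 1$, we have $X = I$ and $\Pi_{Z} = Z - I$.
For $t < 1$, \eqref{G} gives $Y \triangleq G^{-1} - I + Z \succ 0$.
Hence, $X = GY$ is invertible, and
\begin{equation*}
\Pi_{Z} = (Y - G^{-1})Y^{-1}G^{-1} = G^{-1} - G^{-1}Y^{-1}G^{-1}
\end{equation*}
is symmetric and satisfies the first bound.
Next, $\dot{X} = -BB\T(Z - I) = -BB\T\Pi_{Z}X$.
It follows that $X(t) = \Psi(t,1)$ and that
\begin{equation*}
\dot{\Pi}_{Z} = -\Pi_{Z}\dot{X}X^{-1} = \Pi_{Z}BB\T\Pi_{Z} \succeq 0.
\end{equation*}
In particular, $\Pi_{Z}(t) \preceq \Pi_{Z}(1) \preceq Z$.
\end{proof}

\subsection{A Scalar Minimization Problem}

Let $F(Z) \triangleq L(\Pi_{Z})$.
Since $\Pi_{Z}(1) = Z - I$ and $\Pi_{Z}(0) = I - Z^{-1}$,
\begin{multline} \label{F}
F(Z) = \tr(\Sigma_{1}Z) + \tr(\Sigma_{0}Z^{-1}) \\
- \int_{0}^{1} \tr(W\Pi_{Z})\,\dd t - \tr(\Sigma_{0} + \Sigma_{1}).
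\end{multline}
Let $\Sigma_{Z}$ be the solution of \eqref{lyap} with $\Pi = \Pi_{Z}$ and $\Sigma_{Z}(0) = \Sigma_{0}$.

\begin{lemma} \label{lem:grad}
The function $F$ is continuously differentiable on $\{Z \succ 0\}$, and $\nabla F(Z) = \Sigma_{1} - \Sigma_{Z}(1)$.
\end{lemma}

\begin{proof}
By \eqref{family}, $I - G\Pi_{Z} = X^{-1}$.
The derivative of $\Pi_{Z}(t)$ with respect to $Z$ in a symmetric direction $H$ is therefore
\begin{equation*}
HX^{-1} - \Pi_{Z}GHX^{-1} = X\iT HX^{-1} = \Psi(1,t)\T H\Psi(1,t).
\end{equation*}
This is jointly continuous in $(t,Z)$, so \eqref{L} may be differentiated under the integral sign.
The derivative of $F$ in the direction $H$ is then
\begin{multline*}
\tr\bigg(H\Big[\Sigma_{1} - \Psi(1,0)\Sigma_{0}\Psi(1,0)\T \\
- \int_{0}^{1} \Psi(1,t)W(t)\Psi(1,t)\T\,\dd t\Big]\bigg),
\end{multline*}
and the matrix in square brackets is $\Sigma_{1} - \Sigma_{Z}(1)$ by \eqref{voc}.
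\end{proof}

\begin{lemma} \label{lem:min}
The function $F$ attains its minimum on $\{Z \succ 0\}$.
\end{lemma}

\begin{proof}
Choose $\tau \in (0,1)$ with $\int_{\tau}^{1} W\,\dd t \preceq \frac{1}{2}\Sigma_{1}$.
Use the first bound in \eqref{bounds} before $\tau$ and the second after $\tau$.
Since $W \succeq 0$ and $Z \succ 0$,
\begin{equation} \label{key}
\int_{0}^{1} \tr(W\Pi_{Z})\,\dd t \leq \int_{0}^{\tau} \tr(WG^{-1})\,\dd t + \frac{1}{2}\tr(\Sigma_{1}Z).
\end{equation}
The integral on the right is finite and does not depend on $Z$.
Thus, by \eqref{F}, there are constants $c$ and $\delta > 0$ such that
\begin{align*}
F(Z) &\geq \tfrac{1}{2}\tr(\Sigma_{1}Z) + \tr(\Sigma_{0}Z^{-1}) - c \\
&\geq \delta \tr(Z + Z^{-1}) - c.
\end{align*}
For large $k$, it follows that $F(Z) > F(I)$ outside the compact set $\{k^{-1}I \preceq Z \preceq kI\}$, which contains $I$.
A minimizer of $F$ on this set is a minimizer on the whole cone.
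\end{proof}

\subsection{Existence and Uniqueness of the Optimal Control}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(Existence)
Let $Z$ minimize $F$.
The cone $\{Z \succ 0\}$ is open in the symmetric matrices, so $\nabla F(Z) = 0$, that is, $\Sigma_{Z}(1) = \Sigma_{1}$.
Hence, $(\Pi_{Z},\Sigma_{Z})$ solves \eqref{ric}--\eqref{bc}.
By Lemma~\ref{lem:square}, \eqref{opt} is the unique optimal control.

(Uniqueness)
Let $(\Pi,\Sigma)$ and $(\hat{\Pi},\hat{\Sigma})$ be any two solutions, and put $\Delta \triangleq \Pi - \hat{\Pi}$.
By Lemma~\ref{lem:square}, they produce the same control, and thus the same state $x^{*}$.
Therefore, $\Sigma = \hat{\Sigma}$, and $B\T\Delta x^{*} = 0$ almost everywhere.
As $x^{*}(t)$ has covariance $\Sigma(t) \succ 0$, the continuous function $B\T\Delta$ vanishes identically, and so does its transpose $\Delta B$.
Then,
\begin{equation*}
\dot{\Delta} = \Pi BB\T\Delta + \Delta BB\T\hat{\Pi} = 0.
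\end{equation*}
So $\Delta$ is constant, and $\Delta = G(0)\Delta = \int_{0}^{1} BB\T\Delta\,\dd t = 0$.
\end{proof}

\begin{remark}
In the arXiv version of \cite{lt}, properness is inferred from the preimage of a compact set being closed and bounded.
The domain of the map is the open set $\{\Pi(0) \prec I\}$ in our coordinates, so one also needs the preimage to stay away from the boundary of that set.
Since $I - \Pi_{Z}(0) = Z^{-1}$, approaching this boundary makes $Z$ unbounded.
In the present proof, unbounded $Z$ is handled by \eqref{key}.
\end{remark}

\begin{remark}
If the channels coincide, that is, $W = BB\T$, then $\tr(W\Pi_{Z}) = -\frac{\dd}{\dd t}\log\det X$, and the integral in \eqref{F} equals $\log\det Z$.
The condition $\nabla F(Z) = 0$ becomes $\Sigma_{1} = Z^{-1}\Sigma_{0}Z^{-1} + Z^{-1}$, the quadratic equation behind the closed-form solution in \cite{cgp1,lt}.
\end{remark}

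\section{Concluding Remarks}

Under the controllability condition \eqref{ctrb}, the completion of squares yields the whole theorem for positive definite boundary covariances.
The square gives uniqueness, and minimizing the constant term gives existence.
The proof also shows that the least energy is $-\min F$.
Since the gradient of $F$ is explicit, descent methods for $F$ may be worth studying as a way to compute the optimal gain.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Write $x = \xi + a$, where
\begin{equation*}
\xi(t) \triangleq x(0) + \int_{0}^{t} C\,\dd m, \qquad a(t) \triangleq \int_{0}^{t} b\,\dd s,
\end{equation*}
and $b \triangleq Ax + Bu$.
The process $\xi$ is a square-integrable martingale.
Since $\dot{a} = Aa + A\xi + Bu$, we have $a(t) = \int_{0}^{t} \Phi_{A}(t,s)(A\xi + Bu)\,\dd s$.
Hence, $\E|a(t)|^{2}$ is bounded and $\E\int_{0}^{1} |b|^{2}\,\dd t < \infty$, which justifies Fubini's theorem below.
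The It\^{o} isometry, the martingale property of $\xi$ (with $b$ adapted), and the ordinary product rule give, respectively,
\begin{align*}
\E\big[\xi(t)\xi\T(t)\big] &= \Sigma_{0} + \int_{0}^{t} W(s)\,\dd s, \\
\E\big[a(t)\xi\T(t)\big] &= \int_{0}^{t} \E\big[b(s)\xi\T(s)\big]\,\dd s, \\
\E\big[a(t)a\T(t)\big] &= \int_{0}^{t} \E\big[b(s)a\T(s) + a(s)b\T(s)\big]\,\dd s.
\end{align*}
Adding these three identities and the transpose of the second yields
\begin{equation*}
S(t) = \Sigma_{0} + \int_{0}^{t} \Big(W + \E\big[bx\T + xb\T\big]\Big)\,\dd s,
\end{equation*}
which is the integral form of \eqref{moment}.
\end{proof}

\end{document}
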